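# Proportional Control of Hydraulic Actuators under Constant Load: The No-Load Gain Rule Is Global for Ideal Valves, and No Gain Margin Suffices for Slow Ones

Claude

*Autonomous unpublished manuscript*

**Abstract**—Electric and hydraulic servo actuators share one linear model at no load, and model-free tuning relies on this similarity. A load breaks it, because the valve gain then depends on the direction of the spool. This paper asks whether a proportional position gain tuned without load still holds a hydraulic actuator at a constant set point under load. For an instantaneous, unsaturated valve with the signed square-root flow law, the answer is yes. Merritt's textbook inequality implies global asymptotic stability under every constant load below stall, even when one of the two linearizations at the equilibrium is unstable. This gain bound is exact if friction or leakage is absent, and otherwise within a factor $1+\zeta^2$ of necessary, where $\zeta$ is the damping ratio. With first-order valve dynamics, the answer is no. For every prescribed gain margin and an open dense set of loads, we construct a lightly damped, leak-free actuator with a slow valve that has this margin at no load but is unstable under load. The same failure occurs for some tunings of the four-layer generic robust control.

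## I. Introduction

Electrically driven actuators (EDAs) and hydraulically driven actuators (HDAs) both consist of a motion subsystem and an energy conversion subsystem. Shahna and Mattila [1] use this structure to give them one model and one generic robust control (GRC). Their model assigns each subsystem a constant input coefficient, treats the load as an additive disturbance, and covers HDAs both with and without valve dynamics. For a constant-flux electric motor, the load is indeed additive and cannot affect stability. In an HDA, however, a load equal to a fraction $\ell$ of the stall load multiplies the valve gain by $\sqrt{1-\ell}$ in one direction and by $\sqrt{1+\ell}$ in the other. The standard tuning rule, given by Merritt [2], keeps the velocity gain below $2\zeta\omega_h$, where $\omega_h$ is the hydraulic frequency. It comes from a linearization and is usually applied at no load.

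Nonlinear studies of hydraulic servos give local results by the Lyapunov–Malkin theorem and common Lyapunov functions [3], [4], or sufficient gain ranges for absolute stability [5]. Global theorems for third-order systems include those of Barbashin [6] and Barabanov [7], and the recent structured Markus–Yamabe theorem of Zhao, Zhu, and Guo [8]. These three require every frozen linearization to be stable, which can fail for a loaded HDA that obeys Merritt's rule. Conversely, stable linearizations need not give global stability in dimension four [9], and two continuously matched stable linear systems can be unstable [10]. Those examples do not concern actuators.

Hence, this paper asks whether the no-load tuning shared by EDAs and HDAs survives a load, and whether the answer depends on the valve subsystem. To our knowledge, the following contributions are new. 1) For an ideal, unsaturated valve under proportional control, Merritt's rule is proved to be a global stability criterion for every constant load below stall. In the leak-free case, it exceeds the range of any criterion requiring stable frozen linearizations by the factor $\sqrt{1+|\ell|}$. 2) With valve dynamics, no fixed no-load gain margin guarantees even local stability under load. 3) This instability is extended to suitable tunings of the adaptive GRC.

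## II. HDA and EDA Mechanisms

### A. Hydraulic Actuator Modeling

The hydraulic motor model in [1, Sec. III-B] can be written as

$$
\begin{aligned}
J\ddot\theta&=D_hP_l-b_h\dot\theta-T_L,\\
C_h\dot P_l&=Q\sqrt{1-\operatorname{sgn}(Q)P_l/P_s}-D_h\dot\theta-C_tP_l,\\
\tau_v\dot Q&=Q_c-Q .
\end{aligned}\tag{1}
$$

Here $J$, $D_h$, $b_h$, $C_h$, and $C_t$ are the inertia, displacement, viscous friction, hydraulic capacitance, and leakage coefficient. The load and supply pressures are $P_l$ and $P_s$, and $T_L$ is a constant load torque. The no-load flow $Q$ is proportional to the spool position, and $Q_c$ is its command.

Let $\theta_d$ be a constant set point. Measure time in units of $1/\omega_h$, where $\omega_h=D_h/\sqrt{JC_h}$, and put

$$
x=\frac{D_h(\theta-\theta_d)}{C_hP_s},\qquad p=\frac{P_l}{P_s},\qquad (w,u)=\frac{(Q,Q_c)}{C_hP_s\omega_h},
$$

$$
b=\frac{b_h}{J\omega_h},\qquad c=\frac{C_t}{C_h\omega_h},\qquad \ell=\frac{T_L}{D_hP_s},\qquad \tau=\omega_h\tau_v .
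$$

Then (1) becomes

$$
\dot x=v,\qquad \dot v=p-\ell-bv,\qquad \dot p=q(w,p)-v-cp,\qquad \tau\dot w=u-w, \tag{2}
$$

where

$$
q(w,p)=w\,S(1-\operatorname{sgn}(w)p),\qquad S(r)=\operatorname{sgn}(r)\sqrt{|r|}. \tag{3}
$$

The ideal valve is the case $\tau=0$, in which $w=u$.

**Remark 1:** Inertia can raise the pressure above supply, where the root in (1) may be undefined. The signed root in (3) lets the flow reverse there. The two models coincide for $|p|\le1$.

### B. Electric Actuator Modeling

At constant flux, the motor of [1, Sec. II-A] also reduces to (2). In that case $p$ is the scaled current, $c$ is the scaled resistance, and $q(w,p)=w$. The load only shifts the equilibrium.

## III. Unifying Formulation and Main Results

Apply the model-free law $u=-kx$ with $k>0$. The EDA and the linearized unloaded HDA have the same characteristic polynomial,

$$
s(\tau s+1)\bigl(s^2+(b+c)s+1+bc\bigr)+k. \tag{4}
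$$

The velocity gain is $k\omega_h$, and the conventional damping ratio is $\zeta=(b+c)/2$. Merritt's rule therefore reads $k<b+c$.

The HDA is unchanged when all states and $\ell$ change sign, so we take $0\le\ell<1$. Write

$$
g_\pm=\sqrt{1\pm\ell},\qquad y=p-\ell,\qquad a^\pm=\max\{\pm a,0\}.
$$

The unique equilibrium has $v=y=0$ and $x=x^*=-c\ell/(kg_-)$. For $c=0$ it has two one-sided linearizations, obtained by replacing $k$ with $kg_\pm$ in (4).

**Theorem 1:** *Consider the HDA (2), (3) with $\tau=0$, $b,c\ge0$, and $u=-kx$. If $0<k<b+c$, the equilibrium is globally asymptotically stable for every $\ell\in[0,1)$. If $k>(b+c)(1+bc)$, it is unstable for $\ell=0$.*

**Remark 2:** Since $bc\le\zeta^2$, the two thresholds differ by at most $4\%$ when $\zeta\le0.2$. They coincide when $bc=0$. For $c=0$ and $b/g_+<k<b$, the theorem gives global stability although one linearization is unstable.

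**Theorem 2:** *For every $G\ge2$ there is an open dense set $\mathcal L_G\subset(0,1)$ with the following property. For each $\ell\in\mathcal L_G$ there are $b,\tau,k>0$ such that the HDA (2), (3) with $u=-kx$ satisfies:*

1. *For $c=0$, the polynomial (4) is Hurwitz for every gain in $(0,Gk]$. In particular, both one-sided linearizations are Hurwitz.*
2. *For $c=0$, the loaded equilibrium is unstable.*
3. *For all small $c>0$, the loaded equilibrium is locally exponentially stable, but a solution starting within $O(c)$ of it leaves a ball around it whose radius is independent of $c$.*

## IV. HDA Mechanism without Valve Dynamics

This section proves Theorem 1. Its second statement follows from (4) and the Routh–Hurwitz test, so assume $0<k<b+c$. Define

$$
g=S(1+\operatorname{sgn}(x)p),\qquad M(x,p)=kx(g-1),\qquad F(x,p)=kx+cp+M(x,p).
$$

Let $m=x+p$ be the net oil volume delivered, with equilibrium value $m^*=x^*+\ell$. The closed loop satisfies

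$$
\dot x=v,\qquad \dot v=y-bv,\qquad \dot y=-v-F,\qquad \dot m=-F. \tag{5}
$$

The function $M(x,\cdot)$ is nondecreasing and vanishes at $p=0$. With $\gamma=c/k$, the zeros of $F$ in $|p|<1$ form the curve $x=-\gamma p/\sqrt{1-|p|}$.

It suffices to find a continuous function $W$ with compact sublevel sets that is nonincreasing along solutions and is constant on a time interval only at the equilibrium. The equilibrium is then the only minimizer of $W$, which gives stability. LaSalle's principle gives global attraction.

### A. Leakage-Dominated Gains

Suppose $k\le c$. Then $F>0$ for $p\ge1$ and $F<0$ for $p\le-1$. Along the zero curve, $m=p(1-\gamma/\sqrt{1-|p|})$ decreases strictly from $+\infty$ to $-\infty$. Each line $x+p=m$ therefore contains exactly one zero, $p=P(m)$. The function $P$ is continuous and strictly decreasing, and $P(m^*)=\ell$. Hence

$$
W=\tfrac12v^2+\tfrac12y^2+\int_{m^*}^m(\ell-P(s))\,ds
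$$

has compact sublevel sets, and $\dot W=-bv^2-(p-P(m))F\le0$. If $W$ is constant, then $F=0$, so $m$, $p$, and $x$ are constant. This settles the case.

From now on $c<k<b+c$. With $\beta=1-\gamma$, we have $0<\beta\le1$ and $\beta k<b$.

### B. Energy Conversion Subsystem

Note that $F>0$ when $x>0,\ p\ge0$, and $F<0$ when $x<0,\ p\le0$. Thus all zeros of $F$ lie in $\Omega=\{xp\le0\}$. On $\Omega$, the function $M$ has the weak sign of $p$, and $|M|=k|x|(1-S(1-|p|))$. For two points of $\Omega$, it follows that

$$
x\ge x',\quad p\le p'\quad\Longrightarrow\quad M(x,p)\le M(x',p'). \tag{6}
$$

**Lemma 1:** *Let $F(x_0,p_0)=0$ and $L=x-x_0+\gamma(p-p_0)$.*

*(a) If $p_0\ge0$, $x<x_0$, and $p>p_0$, then $F(x,p)\ge kL$.*

*(b) If $p_0<1$, $x>x_0$, $p<p_0$, and $F(x,p)>0$, then $F(x,p)\le k(1+\eta)L$ for some $\eta\ge0$. Here $\gamma\eta\le x/10$ if $x,p>0$, and $\eta=0$ otherwise.*

*Proof:* In (a), and in (b) unless $x,p>0$, both points lie in $\Omega$ and (6) applies.

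Now let $x,p>0$ in (b). Then $s=-x_0=\gamma p_0/\sqrt{1-p_0}\ge\gamma p_0$. Using $\sqrt{1\pm p_0}\le1\pm p_0/2$, we obtain

$$
F(x,p_0)=kx\sqrt{1+p_0}+ks\sqrt{1-p_0}\le k(1+\eta)(x+s),\qquad \eta=\frac{p_0(x-s)^+}{2(x+s)}.
$$

The identity $x(x+s)-5s(x-s)=(x-2s)^2+s^2$ gives $\gamma\eta\le x/10$. On $[p,p_0]$ we therefore have

$$
\partial_pF\ge c+\frac{kx}{2\sqrt2}\ge k\gamma(1+\eta).
$$

Integrating from $p$ to $p_0$ proves the claim. ∎

The function $f(x)=F(x,\ell)$ vanishes at $x^*\le0$. It has slope $kg_-$ for $x<0$ and $kg_+$ for $x>0$. Fix $m$, put $\tilde m=m-m^*$, and regard $F$ as a function of $y$ on the line $x+p=m$. At $y=0$, it has the sign of $\tilde m$.

Move from $y=0$ toward $y=-\tilde m/\beta$. Stop at the first zero of $F$, or at the endpoint if there is none, and call the stopping point $y=-\sigma(m)$. Then $\sigma$ lies between $0$ and $\tilde m/\beta$. It is a Borel function, because $|\sigma|$ is lower semicontinuous. Define

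$$
T=(y+\sigma(m))F+\beta ky^2,\qquad \mathcal S=\{x>0,\ 0\le p<\ell\}. \tag{7}
$$

**Lemma 2:** *If $yF\ge0$, then $T\ge\beta ky^2$. Outside $\mathcal S$, we have $T\ge0$. In $\mathcal S$, we have $\gamma T\ge-\beta kxy^2/10$.*

*Proof:* If $y$ lies in the closed interval between $0$ and $-\sigma$, then $(y+\sigma)F\ge0$ by construction. Otherwise $y$ and $y+\sigma$ have the same strict sign. This proves the first claim and leaves the case $y(y+\sigma)>0$, $yF<0$.

Suppose $y<0<F$. Then $f(x)\ge F>0$, so $x>x^*$.

- If $\sigma\ge\tilde m/\beta$, apply Lemma 1(b) at $(x^*,\ell)$, where $L=\tilde m+\beta|y|$.
- Otherwise $0<\sigma<\tilde m/\beta$. Apply it at the zero $y=-\sigma$ on the same line, where $L=\beta(|y|-\sigma)$.

In both cases $F\le\beta k(1+\eta)(|y|+\sigma)$. Thus

$$
T\ge-\beta k(1+\eta)(y^2-\sigma^2)+\beta ky^2\ge-\beta k\eta y^2,
$$

and the bounds on $\eta$ give the claim.

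Suppose $F<0<y$, so that $x<x^*$. Apply Lemma 1(a) at $(x^*,\ell)$ if $\sigma\le\tilde m/\beta$, and otherwise at the zero $y=-\sigma>0$. Both cases give $F\ge-\beta k(y-\sigma)$. Hence $T\ge\beta k\sigma^2\ge0$. ∎

### C. Motion Subsystem

We will use the cross term $\rho(x)v$ of Barbashin's function [6]. It dissipates $(b-\rho')v^2$, which can be negative on the high-gain side of the valve. This subsection builds a correction that transfers the surplus dissipation from the low-gain side. Set

$$
\lambda=\max\{k,b\},\qquad g_0=\min\{\lambda/k,\,g_+\},\qquad \alpha=g_+-g_0,\qquad \delta=\beta k\alpha. \tag{8}
$$

Then $g_0\ge1$ and $0\le\alpha\le g_+-1\le\ell/2$. Define

$$
\rho(x)=\beta f(x)-\delta(x-\ell/2)^+,\qquad \chi(x)=\delta\operatorname{sgn}(x)\mathbf 1_{\{|x|<\ell/2\}}. \tag{9}
$$

The function $\rho$ is strictly increasing and vanishes at $x^*$. Since $g_-+g_+\le2$,

$$
\rho'-\chi\le\beta k<b\quad(x<0),\qquad \rho'-\chi=\beta kg_0\le b\quad(x>0). \tag{10}
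$$

The last inequality is strict if $\ell=0$.

With $R=\sqrt{x^2+v^2}$, the correction is

$$
U(x,v)=\delta\operatorname{sgn}(v)\int_{|x|}^{\max\{|x|,\ell/2\}}\sqrt{(R^2-s^2)^+}\,ds. \tag{11}
$$

It is locally Lipschitz, vanishes for $|x|\ge\ell/2$, and satisfies $|U|\le\delta\ell|v|/2$. For $0<|x|<\ell/2$,

$$
U_v=\delta|v|I,\qquad U_x=\delta\operatorname{sgn}(v)\bigl(xI-\operatorname{sgn}(x)|v|\bigr),
$$

where

$$
I=\int_{|x|}^{\min\{R,\ell/2\}}\frac{ds}{\sqrt{R^2-s^2}}\le\frac{\pi\ell}{4R}.
$$

Consequently $vU_x-xU_v=-\chi v^2$ and $0\le U_v\le\delta\ell$.

Time derivatives are understood almost everywhere from here on. The corners $x\in\{0,\pm\ell/2\}$ cause no difficulty, since $v=\dot v=0$ at almost every time spent there.

Let $\bar p=\ell+bv$ and $h=\bar p-m$. Then $\dot v=-x-h$, so

$$
\dot U=-\chi v^2-hU_v\le-\chi v^2+\delta\ell h^-. \tag{12}
$$

With $\nu=\lambda-b\in[0,c]$, Eq. (5) gives

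$$
\dot{\bar p}=-b\bar p+bp,\qquad \dot h=-\lambda h+(kg-\lambda)x+(c-\nu)p+\nu\bar p.
$$

Therefore $H=h^-+(\nu/b)\bar p^-$ satisfies

$$
\dot H\le-\lambda h^-+\bigl((kg-\lambda)x\bigr)^-+cp^-.
$$

If $\alpha>0$, then $\lambda=kg_0\ge k$. Combining this with (12) yields

$$
\frac{d}{dt}(U+\beta\alpha\ell H)\le-\chi v^2+\beta\alpha\ell N,\qquad N=k\bigl((g-g_0)x\bigr)^-+cp^-. \tag{13}
$$

If $\alpha=0$, both sides of (13) vanish.

### D. The Whole System

Let $\psi=\min\{(m-\ell)^+,\ell\}$ and $\phi(m)=\gamma\sigma(m)+\beta\psi^2/2$. The function $\phi$ is locally bounded and Borel, and it has the weak sign of $m-m^*$. We introduce

$$
W=\tfrac12v^2+\tfrac12y^2+\rho(x)v+b\int_{x^*}^x\rho+\int_{m^*}^m\phi+U+\beta\alpha\ell H. \tag{14}
$$

From (5) and (13),

$$
\dot W\le-(b-\rho'+\chi)v^2-\beta\mathcal D, \tag{15}
$$

where $\beta\mathcal D=(y+\phi)F-\rho y-\beta\alpha\ell N$. Substituting (7) and (9), we obtain

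$$
\mathcal D=\frac\gamma\beta T+y\,[M(x,p)-M(x,\ell)]+k\alpha(x-\ell/2)^+y+\tfrac12\psi^2F-\alpha\ell N. \tag{16}
$$

**Lemma 3:** *$\mathcal D\ge0$ everywhere, and $\mathcal D>0$ if $x>0$ and $\ell>0$.*

*Proof:* The second term of (16) is always nonnegative. If $\ell=0$, then $\alpha=\psi=0$ and $\mathcal S$ is empty, so Lemma 2 suffices. Let $\ell>0$ and $r=|y|$.

*Case 1: $x\le0$, $p\ge0$.* Here $N=0$ and $T\ge0$, so only the case $\psi>0$, $F<0$ needs attention. Then $p<1$, $y\ge\psi$, and $F\ge-k|x|$. The second term of (16) is

$$
k|x|y\bigl(\sqrt{1-\ell}-\sqrt{1-p}\bigr)\ge\tfrac12k|x|y^2\ge-\tfrac12\psi^2F.
$$

*Case 2: $x\le0$, $p<0$.* Here $\psi=0$ and $yF\ge0$, so $\gamma T/\beta\ge cr^2$. Also $N\le|M|+c|p|$, and the second term is at least $r|M|$. Hence $\mathcal D\ge(r-\alpha\ell)N\ge0$.

*Case 3: $x>0$, $p\ge\ell$.* Here $N=0$, all other terms are nonnegative, and $\psi^2F>0$.

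In the two remaining cases $x>0$ and $y<0$, so

$$
\mathcal D=\frac\gamma\beta T+kr\bigl[x(g_+-g)-\alpha(x-\ell/2)^+\bigr]+\tfrac12\psi^2F-\alpha\ell N. \tag{17}
$$

*Case 4: $x>0$, $p<0$.* Put $N_1=kx(g_0-g)>0$. Then $N=N_1+c|p|$ and $r=\ell+|p|$. The second term of (17) equals $r[k\alpha\min\{x,\ell/2\}+N_1]$.

If $F\le0$, then $\gamma T/\beta\ge cr^2$ and $F=kxg_0-N\ge-N$. Thus

$$
\mathcal D\ge(r-\ell^2/2-\alpha\ell)N>0.
$$

If $F>0$, then $p>-1$, $c|p|<kx$, and $N_1\ge kx|p|/2$. Since $T\ge0$ and $r-\alpha\ell>|p|$,

$$
\mathcal D>k\alpha\ell\min\{x,\ell/2\}+\tfrac12kxp^2-\alpha\ell c|p|.
$$

For $x\le\ell/2$, the right side is nonnegative because $c|p|<kx$. For $x>\ell/2\ge\alpha$, it is at least $k\alpha(\ell-|p|)^2/2$ because $c<k$.

*Case 5: $(x,p)\in\mathcal S$.* Put $\vartheta=1/(1+g_+)\le1/2$ and $d=g_+-g$. Then

$$
\frac{r}{2g_+}\le d\le\vartheta r\le\vartheta\ell,\qquad \alpha\le\vartheta\ell,\qquad N=kx(d-\alpha)^+,\qquad F\ge kx.
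$$

Lemma 2 and (17) give $\mathcal D/(kx)\ge Ar^2+\psi^2/2-E$, where

$$
A=\frac1{2g_+}-\frac1{10},\qquad E=\alpha r\,\frac{(x-\ell/2)^+}{x}+\alpha\ell(d-\alpha)^+.
$$

Let $B=\max\{(r+\psi)/2,\ \psi\}$. Since $m-\ell=x-r$, either $x\le r+\psi$ or $\psi=\ell$. Using $x-\ell/2\le x^2/(2\ell)$, we obtain

$$
\frac{(x-\ell/2)^+}{x}\le\frac{\min\{x/2,\ell\}}{\ell}\le\frac B\ell .
$$

We claim that $E\le\vartheta rB$. This is immediate if $d\le\alpha$. Otherwise write $\alpha=ad$ with $0\le a<1$. The first term of $E$ is then at most $a\vartheta rB$. The second is at most $(1-a)\vartheta^2r^2\le(1-a)\vartheta rB$, which proves the claim.

Finally,

$$
A-\frac\vartheta2=\frac1{2g_+(1+g_+)}-\frac1{10}>\frac17-\frac1{10}>\frac1{32}\ge\frac{\vartheta^2}8,
$$

and in particular $2A>\vartheta^2$. Therefore both quadratic forms

$$
Ar^2+\tfrac12\psi^2-\tfrac12\vartheta r(r+\psi),\qquad Ar^2+\tfrac12\psi^2-\vartheta r\psi
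$$

are positive definite. Since $r>0$, we have $\mathcal D>0$. ∎

By (10), (15), and Lemma 3, $W$ is nonincreasing, and the right side of (15) is negative whenever $xv\ne0$. If $W$ is constant on an interval, then $x^2$ is constant there. Eq. (5) then gives $v=y=F=0$, which is the equilibrium.

It remains to show that the sublevel sets are compact. Write

$$
\tfrac12v^2+\rho v+b\int_{x^*}^x\rho=\tfrac12(v+\rho)^2+\int_{x^*}^x\rho\,(b-\rho').
$$

The last integral is bounded below, because $\rho'\le b$ outside $[0,\ell/2]$. Moreover $H\ge0$, $\int_{m^*}^m\phi\ge0$, and $|U|\le C(1+|v+\rho|)$ for some constant $C$. Thus $y$, $v+\rho$, and both integrals are bounded on a sublevel set.

The integral in $x$ diverges as $x\to-\infty$, and also as $x\to+\infty$ if $\ell=0$. If $\ell>0$, the integral in $m$ diverges as $m\to+\infty$. Hence $x$ is bounded, and so is $v$. This proves Theorem 1. ∎

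## V. HDA Mechanism with Valve Dynamics

A slow valve gives the closed loop a second lightly damped mode. The load couples the two modes through even harmonics. In the undamped limit their energies have opposite signs, so both can grow at a resonance, as in Cherry's classical example [11]. Here the coupling is piecewise linear, and the growing solution is explicit.

### A. Resonant Limit Model

Choose even integers $2\le n_+<n_-$, put $\kappa_\pm=n_\pm^2/(1+n_\pm^2)^2$, and consider

$$
z''''+z''+\kappa_+z^+-\kappa_-z^-=0. \tag{18}
$$

With $Y=z+2z''$ and $\xi=(z,z',Y,Y')$, write (18) as $\dot\xi=\mathcal A(\xi)$. The field $\mathcal A$ is Lipschitz and positively homogeneous. Let $\xi_0=(0,0,0,1)$.

**Lemma 4:** *There is $\varepsilon_0>0$ such that every solution on $[0,\infty)$ of $\dot\xi=\mathcal A(\xi)+d(t)$ with*

$$
\xi(0)=r\xi_0,\quad r>0,\qquad |d(t)|\le\varepsilon_0\max_{s\le t}|\xi(s)|
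$$

*is unbounded.*

*Proof:* First let $d=0$, and omit the subscripts $\pm$. Each linear piece has the frequencies $\omega=(1+n^2)^{-1/2}$ and $n\omega$. With $\Delta=(n^2-1)/(n^2+1)$, we have $Y=\Delta z$ on the slow mode and $Y=-\Delta z$ on the fast mode. After time $\pi/\omega$, the slow mode changes sign and the fast mode returns, because $n$ is even. Hence every solution of that linear piece satisfies

$$
z(t+\pi/\omega)=-Y(t)/\Delta,\qquad Y(t+\pi/\omega)=-\Delta z(t). \tag{19}
$$

Recall that $|\sin n\varphi|<n\sin\varphi$ on $(0,\pi)$. Starting from $\xi_0$, the solution of (18) is a positive multiple of $n_+\sin\omega_+t-\sin n_+\omega_+t$. It stays positive until $t=\pi/\omega_+$, when $\xi=(0,-1/\Delta_+,0,0)$.

Restarting the clock, the solution continues as a negative multiple of $n_-\sin\omega_-t+\sin n_-\omega_-t$. It stays negative for a time $\pi/\omega_-$. At $t_*=\pi/\omega_++\pi/\omega_-$, Eq. (19) gives

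$$
\xi(t_*)=\mu\xi_0,\qquad \mu=\Delta_-/\Delta_+>1.
$$

The difference between a nearby solution and this one obeys a linear equation with a coefficient in $[\kappa_-,\kappa_+]$. That coefficient equals the nominal one outside a set of times whose measure tends to zero with the initial difference. The time-$t_*$ map is therefore differentiable at $\xi_0$. By (19), its derivative is $\operatorname{diag}(\mu^{-1},\mu^{-1},\mu,\mu)$.

Also $\mathcal A(\mu\xi_0)=(0,0,\mu,0)$. For $\xi(0)=(a,0,1)$ with $a\in\mathbb R^2$, $|a|\le\varepsilon$, and for $|s|\le\varepsilon$, we thus have uniformly

$$
\xi(t_*+s)=(a/\mu,\ \mu s,\ \mu)+o(\varepsilon). \tag{20}
$$

Fix $\mu_1\in(1,\mu)$ and a small $\varepsilon>0$. By (20), $|(z,z')|<\varepsilon$ and $Y'>\mu_1$ throughout $[t_*-\varepsilon,t_*+\varepsilon]$, and $Y$ has opposite signs at the endpoints. By compactness and Gronwall's inequality, there are $\varepsilon_1>0$ and $C_1>1$ such that these properties persist whenever $|d|\le\varepsilon_1$, with $|\xi|<C_1$ on $[0,t_*+\varepsilon]$. Set $\varepsilon_0=\varepsilon_1/C_1$.

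Suppose that $\xi(t_j)=r_j(a_j,0,1)$ with $|a_j|\le\varepsilon$, and that $|\xi|<C_1r_j$ up to time $t_j$. This holds at time $0$. As long as $|\xi|\le C_1r_j$, we have $|d|\le\varepsilon_1r_j$. By homogeneity and continuation, both bounds last until $t_j+t_*+\varepsilon$. A zero of $Y$ near $t_j+t_*$ then gives a time $t_{j+1}$ with the same properties and $r_{j+1}>\mu_1r_j$. Induction completes the proof. ∎

### B. Proportionally Controlled HDA System

We now prove Theorem 2. Choose $n_+$ so large that $G\kappa_+\le1/4$, and any even $n_->n_+$. Let $\ell_0$ be the load at which $g_+/g_-=\kappa_+/\kappa_-$. These loads are dense in $(0,1)$. Indeed, $\kappa_+/\kappa_-\to(n_-/n_+)^2$ when both integers are multiplied by a large common factor, and $\ell\mapsto g_+/g_-$ maps $(0,1)$ homeomorphically onto $(1,\infty)$.

For $\ell$ near $\ell_0$ and $b>0$, take $\tau=1/b$ and $k=\kappa_+/(bg_+)$. For $c=0$ and any gain $k'\in(0,Gk]$, the polynomial (4), multiplied by $b$, is

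$$
(s^2+bs)(s^2+bs+1)+bk'=(s^2+bs+a_1)(s^2+bs+a_2).
$$

Here $a_1+a_2=1$ and $0<a_1a_2=bk'\le1/4$, so $a_1,a_2>0$. This proves statement 1.

Next let $z=-w/k$. By (2),

$$
z'=b(x-z),\qquad z''=b(v-z'),\qquad z'''=b(y-bv-z'').
$$

Thus $\xi$ is an invertible linear function of $(x,v,y,w)$, and

$$
z''''+2bz'''+(1+b^2)z''+bz'=b\,q(-kz,p)-bcp. \tag{21}
$$

Near $y=0$,

$$
b\,q(-kz,p)=-\kappa_+z^++\kappa_+(g_-/g_+)z^-+O(|z||y|).
$$

Choose $b$ small and $\ell$ in a small open interval around $\ell_0$. Then choose a radius $r_*>0$ small enough that $|p|\le1$ in the ball $|\xi|\le r_*$ and that (21) takes the form

$$
\dot\xi=\mathcal A(\xi)+d,\qquad |d|\le\tfrac12\varepsilon_0|\xi|+2bc \tag{22}
$$

there. The radius $r_*$ does not depend on $c$. Let $\mathcal L_G$ be the union of these open intervals.

By Lemma 4, a solution starting at $r\xi_0$, with $r>0$ and $r\ge4bc/\varepsilon_0$, cannot remain in the ball. For $c=0$, this proves statement 2.

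For small $c>0$, the equilibrium lies within $O(c)$ of $\xi=0$ and has $w>0$. The field is smooth there, and its Jacobian tends to the Hurwitz linearization with gain $kg_-$ as $c\to0$. Taking $r=4bc/\varepsilon_0$ proves statement 3. ∎

For example, $(n_+,n_-)=(2,4)$ gives $\ell_0\approx0.786$ and a no-load gain margin above $2$. In the limit model (18), the oscillation grows by the factor $\mu=25/17$ per cycle.

### C. GRC-Applied HDA System

For a constant set point, the four-layer law of [1] applied to (2) is

$$
\begin{aligned}
&e_1=x,\qquad e_2=v-u_0,\qquad e_3=p-u_1,\qquad e_4=w-u_2,\\
&u_0=-K_0e_1,\qquad u_1=-K_1e_2-e_1,\qquad u_2=-K_2e_3,\qquad u=-K_3e_4,\\
&\dot K_j=-(K_j-\bar K_j)+\epsilon e_{j+1}^2,\qquad j=0,\dots,3.
\end{aligned}\tag{23}
$$

In the notation of [1], we have chosen $k_j=2\bar K_j$, $\gamma_j=\delta_j=1$, and $\epsilon_j=2\sqrt\epsilon$. The next result is local, so it also holds with any input limits that are inactive near the equilibria.

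**Corollary 1:** *Let $G\ge2$ and $\ell\in\mathcal L_G$. There are an HDA with $c=0$, $\tau>0$, and positive parameters in (23) for which the equilibrium under the load $\ell$ is unstable, while the unloaded equilibrium is locally exponentially stable even if $q$ is multiplied by any factor in $[1/G,G]$.*

*Proof:* Take $b$ and $k$ from Section V-B. Set $\tau=2/b$ and $\bar K=(k/a-1,\,1,\,2a,\,1)$, where $0<a<k$. With the gains frozen at $\bar K$, the valve equation is

$$
\dot w/b=-w-kx-a(p+v).
$$

As $a\to0$, this tends to the loop of Theorem 2. At no load, the adaptation only adds the eigenvalue $-1$ to the linearization. The no-load claim follows for small $a$ by compactness of $[1/G,G]$.

Under load, the equilibrium has $v=w=0$, $p=\ell$, and $e_3=e_4=0$. Its position $x^*$ is the unique root of

$$
(1+K_0K_1)x=-\ell,\qquad K_0=\bar K_0+\epsilon x^2,\qquad K_1=1+\epsilon K_0^2x^2.
$$

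For fixed $a$, the equilibrium gains satisfy $K_j^*=\bar K_j+O(\epsilon)$. Define $\xi$ by the same linear map as before, with $x-x^*$ in place of $x$, and start the gains at $K_j^*$.

Each $e_{j+1}$ depends only on the plant state and on $K_0,\dots,K_{j-1}$. While $|\xi|\le r_*$, induction on $j$ therefore gives

$$
|K_j(t)-K_j^*|\le C_a\,\epsilon\max_{s\le t}|\xi(s)|,
$$

where $C_a$ does not depend on $\epsilon\le1$. The perturbation in (22) thus gains a term of size at most $(C'a+C_a'\epsilon)\max_{s\le t}|\xi(s)|$, with $C'$ independent of $a$. Choose $a$, and then $\epsilon$, to make this coefficient at most $\varepsilon_0/2$. Lemma 4 gives instability. ∎

**Remark 3:** The conclusion of [1] is convergence to a residual set, which Corollary 1 does not contradict. The corollary shows that the loaded equilibrium inside such a set need not be stable.

## VI. Conclusion

Whether an HDA can be tuned like its electric counterpart depends on the valve subsystem. With an ideal, unsaturated valve, proportional control under Merritt's no-load rule is globally stabilizing for every constant load below stall. With valve dynamics, a load can destabilize an actuator that has an arbitrarily large no-load gain margin, under either proportional control or some GRC tunings. These counterexamples use slow valves and light damping, and they do not settle the case of fast valves. Global stability also remains open for $b+c\le k\le(b+c)(1+bc)$ when $bc>0$, and for saturated valves.
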